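\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
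\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\sq}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Optimal Complexity of\\ Decentralized Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly monotone variational inequalities with a finite-sum structure are a basic model for games and saddle point problems whose data are spread over a network. Kovalev et al.\ (2022) determined their communication and computation complexities over fixed and time-varying networks, using two methods and two long Lyapunov analyses. We give a short, self-contained proof of this complexity theorem. All the upper bounds follow from one simpler method, whose Lyapunov function is a sum of at most four squares. It has no momentum, no second multiplier and no Nesterov acceleration. Over time-varying networks the proof also removes an additive $\chi^2$ from the iteration count, where $\chi$ is the characteristic number of the network. The lower bounds follow from a triangular system with an explicit solution.
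\end{abstract}

\section{Introduction}

Variational inequalities (VIs) give a common language for convex minimization, convex-concave games and equilibrium problems \cite{FP}. In machine learning the operator of a VI is typically a sum over data points. When the data are held by many devices that talk only to their neighbors, a method has two costs: communication rounds and local evaluations of the summands.

\subsection{Decentralized algorithms for variational inequalities}

For strongly monotone problems, both costs were determined by Kovalev, Beznosikov, Sadiev, Persiianov, Richt\'arik and Gasnikov \cite{KBS}. In the notation of Section~\ref{sec:setup}, their main result says that accuracy $\varepsilon$ is reached with
\begin{equation}\label{eq:main}
\underbrace{\cO\Big(\Big[n+\sqrt n\,\frac{\Lb}{\mu}\Big]\log\frac1\varepsilon\Big)}_{\text{local computations}}
\quad\text{and}\quad
\underbrace{\cO\Big(\sqrt\chi\,\frac L\mu\log\frac1\varepsilon\Big)}_{\text{rounds, fixed network}}
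\quad\text{or}\quad
\underbrace{\cO\Big(B\chi\,\frac L\mu\log\frac1\varepsilon\Big)}_{\text{rounds, time-varying network}},
\end{equation}
up to additive terms, and that these estimates cannot be improved.

The upper bounds are the hard part. The fixed-network method of \cite{KBS} combines optimistic steps in the primal and dual variables with negative momentum. The time-varying method also takes from \cite{ADOMplus} a second multiplier, Nesterov acceleration of both multipliers, and error feedback. Each method has its own Lyapunov function, with lagged differences and a cross term of indefinite sign. This leads to the question:
\begin{quote}\em
How much of this machinery is needed to prove \eqref{eq:main}?
\end{quote}

\subsection{Our contributions and related work}

\noindent\textbf{(a) One proof for all the upper bounds}

We prove {\bf the complexity bounds of Theorems 4.1--4.3 of \cite{KBS} under the same assumptions, for every batch size and refresh probability, with the same order of cost per iteration.} This covers the composite term, directed $B$-connected networks, and the variants with one gossip per iteration. The simplification comes from changing the method that attains the bounds: we analyze Algorithm~\ref{alg}, and make no claim about the iterates of the two methods of \cite{KBS}. See Table~\ref{tab}.

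The proof uses one observation twice: averaging decreases the sum of squared distances to the solution. Averaging the iterate with the snapshot pays for the variance. Averaging the iterate with its neighbors pays for the error of a plain multiplier step, even when the network varies.

\begin{table}[h]
\centering\small
\caption{Methods with one multiplication by a gossip matrix per iteration. Here $U=\frac1p+\frac{1}{\sqrt{pb}}\frac{\Lb}{\mu}$, and the factor $\log\frac1\varepsilon$ is omitted. The batch size $b$ and the probability $p$ are not counted as parameters.}
\label{tab}
\smallskip
\begin{tabular}{lllcc}
\toprule
Network & Method & Iterations & Parameters & Lyapunov terms\\
\midrule
Fixed & \cite[Alg.~1]{KBS} & $U+\chi+\sqrt\chi L/\mu$ & 5 & 7\\
 & this paper & $U+\chi+\sqrt\chi L/\mu$ & 3 & 3\\
\midrule
Time-varying & \cite[Alg.~2]{KBS} & $U+\chi^2+\chi L/\mu$ & 10 & 9\\
 & this paper & $U+\chi L/\mu$ & 3 & 4\\
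\bottomrule
\end{tabular}
\end{table}

The ingredients have precedents. The local step is Tseng's \cite{Tseng}, with a loopless SVRG estimator \cite{LSVRG}. Alacaoglu and Malitsky \cite{AM} combined the two using negative momentum. Our random midpoint replaces that momentum, and has the form of a Lookahead update \cite{Lookahead,LookaheadGAN}. Primal gossip together with a multiplier is the augmented Lagrangian structure familiar from \cite{WE,EXTRA}. The damping term in the multiplier step is adapted from \cite{KBS,ADOMplus}. Error feedback and its analysis through a virtual sequence \cite{SCJ} were brought to time-varying gossip in \cite{ADOM,ADOMplus}. Our contribution is the combination that makes the other devices unnecessary, and its analysis.

We know of no proof of the full statement besides that of \cite{KBS}. The concurrent analysis of Luo and Ye \cite{LY} treats fixed networks and loses a logarithm in communication. Malitsky and Tam \cite{MT} prove convergence of a deterministic method on fixed networks, and Pichugin et al.\ \cite{Pichugin} study batching on one machine. Later work on nonsmooth problems over time-varying networks \cite{KBGF} keeps the two accelerated multipliers.

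\medskip
\noindent\textbf{(b) Lower bounds}

We obtain {\bf the lower bounds of \cite{KBS}, including their exponents, from a problem that is solved by forward substitution.} This replaces the dual function and the approximate solution used in \cite{KBS,ZHZ}. The argument is of Nesterov's type \cite{Nesterov}, with the path of \cite{Scaman} and the three groups and rotating star of \cite{ADOMplus}. Remark~\ref{rem:gap} discusses the degenerate range where $L$ is close to $\mu$.

\section{Problem Setup and Assumptions}\label{sec:setup}

All norms $\|\cdot\|$ are Euclidean, and $[n]=\{1,\dots,n\}$. Bold vectors $\bz=(z_1,\dots,z_M)$ belong to $(\R^d)^M$, and $M\times M$ matrices act on them blockwise. The consensus space is $\cL=\{\bz:z_1=\dots=z_M\}$, and $\mP$ is the orthogonal projector onto $\cL^\perp=\{\bz:\sum_m z_m=0\}$.

\subsection{Decentralized variational inequalities}

Let $g:\R^d\to\R\cup\{+\infty\}$ be proper, closed and convex, with a proximal operator that every worker can evaluate. We seek $z^*$ such that
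\begin{equation}\label{eq:VI}
\ip{F(z^*)}{z-z^*}+g(z)-g(z^*)\ge0\quad\forall z\in\R^d,
\qquad F=\sum_{m=1}^M F_m,\qquad F_m=\frac1n\sum_{i=1}^n F_{m,i}.
\end{equation}
Equivalently, $-F(z^*)\in\partial g(z^*)$. Only worker $m$ can evaluate the operators $F_{m,i}:\R^d\to\R^d$.

\subsection{Assumptions}

\begin{assumption}[Operators]\label{as:op}
There are $L,\Lb,\mu>0$ such that, for all $m\in[M]$ and $u,v\in\R^d$,
\begin{gather*}
\|F_m(u)-F_m(v)\|\le L\|u-v\|,\qquad
\frac1n\sum_{i=1}^n\sq{F_{m,i}(u)-F_{m,i}(v)}\le\Lb^2\sq{u-v},\\
\ip{F_m(u)-F_m(v)}{u-v}\ge\mu\sq{u-v}.
\end{gather*}
\end{assumption}

Then \eqref{eq:VI} has a unique solution, because $z\mapsto\prox_{\rho g}(z-\rho F(z))$ is a contraction for small $\rho>0$. Necessarily $\mu\le L$. By Jensen's inequality $F_m$ is also $\Lb$-Lipschitz, so we may take $L\le\Lb$.

\subsection{Communication and gossip}

In round $t$ the workers can multiply by a gossip matrix $\mW(t)$, whose off-diagonal entries vanish outside the links present in that round.

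\begin{assumption}[Fixed network]\label{as:fixed}
The matrix $\mW(t)=\mW$ is constant and symmetric, and $\chi^{-1}\mP\preceq\mW\preceq\mP$ for some $\chi\ge1$.
\end{assumption}

\begin{assumption}[Time-varying network]\label{as:tv}
Each $\mW(t)$, not necessarily symmetric, vanishes on $\cL$ and has range in $\cL^\perp$. Let
\[
\mW_T(t)=\mI-(\mI-\mW(t+T-1))\cdots(\mI-\mW(t)).
\]
There are an integer $B\ge1$ and a number $\chi\ge1$ such that, for all $t$,
\begin{equation}\label{eq:contr}
\sq{\bz-\mW_B(t)\bz}\le(1-\chi^{-1})\sq{\bz}\qquad\forall\bz\in\cL^\perp .
\end{equation}
\end{assumption}

The matrix $\mW_T(t)$ also vanishes on $\cL$ and has range in $\cL^\perp$. Applying it takes $T$ rounds. These are the network models of \cite{KBS}, with the product and the domain of \eqref{eq:contr} written as in \cite[(3), (18)]{ADOMplus}.

\section{Lower Bounds}

We use the class of procedures from \cite[Definition 3.1]{KBS}.

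\begin{definition}[Oracle]\label{def:oracle}
The memory of worker $m$ is a subspace $\cM_m\subset\R^d$, initially $\{0\}$. A procedure adaptively chooses steps of two kinds.
\begin{itemize}
\item \textbf{Local step.} Each worker chooses a batch size and then draws a fresh uniformly random batch $J_m$ from $[n]$, with or without replacement. It may adjoin to its memory finitely many vectors $\sum_{i\in J_m}F_{m,i}(z)$ and $\prox_{\rho g}(z)$, where $z\in\cM_m$ and $\rho>0$. The workers run in parallel, and the step costs $b$ local computations, where $b$ is the largest batch size.
\item \textbf{Communication round.} Each worker adjoins the memories of its current in-neighbors.
\end{itemize}
The output $\hat z$ lies in the span of all the memories.
\end{definition}

\begin{theorem}[Lower bound -- fixed and time-varying networks]\label{th:lower}
Let $L\ge2\mu>0$, let $n,K,N,B$ be positive integers, and put
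\[
\Lb=\sqrt nL,\qquad
\vartheta=\frac{16}{1+\sqrt{2L^2/\mu^2+1}},\qquad
\Delta=\begin{cases}\sqrt\chi/2&\text{for fixed networks, }\chi\ge1,\\ B\chi/4&\text{for time-varying networks, }\chi\ge2.\end{cases}
\]
In either case there are a network with these constants and a problem satisfying Assumption~\ref{as:op}, with $g=0$ and $z^*\ne0$, such that every procedure using at most $K$ rounds and, in expectation, at most $N$ local computations satisfies
\[
\E\sq{\hat z-z^*}\ge\tfrac1{64}\max\big\{e^{-\vartheta K/\Delta},\,e^{-\vartheta N/n}\big\}\sq{z^*}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\vartheta=\Theta(\mu/L)$, taking logarithms gives the following.

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{th:lower}, guaranteeing $\E\sq{\hat z-z^*}\le\varepsilon\sq{z^*}$ with $\varepsilon\le1/128$ requires $\Omega([n+\sqrt n\,\Lb/\mu]\log\frac1\varepsilon)$ local computations. It also requires $\Omega(\sqrt\chi\frac L\mu\log\frac1\varepsilon)$ rounds over fixed networks and $\Omega(B\chi\frac L\mu\log\frac1\varepsilon)$ rounds over time-varying networks.
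\end{corollary}

\begin{remark}\label{rem:gap}
Theorems 3.2 and 3.4 of \cite{KBS} are stated with no gap between $L$ and $\mu$, but some gap is necessary. If $L=\mu$, then each $F_m(z)-\mu z$ is constant, and one full evaluation puts $z^*$ in the span of the memories. The proof in \cite{KBS} assumes $L\ge\mu$ and asks only the sum $F$ to be $\mu$-strongly monotone. That version follows for all $L\ge\mu$ by applying Theorem~\ref{th:lower} with $\mu/2$, since our instances have $M\ge3$ and $\vartheta$ only decreases.
\end{remark}

\section{Optimal Algorithms}

Put $\F(\bz)=(F_1(z_1),\dots,F_M(z_M))$, $\bg(\bz)=\frac1M\sum_m g(z_m)$, $\bz^*=(z^*,\dots,z^*)$ and $\by^*=\mP\F(\bz^*)$. Every block of $\by^*-\F(\bz^*)$ equals $-F(z^*)/M$. Hence
\begin{equation}\label{eq:opt}
\bz^*\in\cL,\qquad\by^*\in\cL^\perp,\qquad\by^*-\F(\bz^*)\in\cL\cap\partial\bg(\bz^*).
\end{equation}

An \emph{estimator with snapshot $\bw$} is a random operator $\bG$ with blocks
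\[
[\bG(\bz)]_m=F_m(w_m)+\frac1b\sum_{i\in J_m}\big(F_{m,i}(z_m)-F_{m,i}(w_m)\big).
\]
If $b<n$, the batch $J_m$ consists of $b$ independent uniform indices, and we put $\sigma=\Lb/\sqrt b$. If $b=n$, we take $J_m=[n]$ and $\sigma=0$. Bounding the variance of each sample by its second moment gives, for fixed $\bz$ and $\bw$,
\begin{equation}\label{eq:var}
\E\,\bG(\bz)=\F(\bz),\qquad\E\sq{\bG(\bz)-\F(\bz)}\le\sigma^2\sq{\bz-\bw}.
\end{equation}

\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} $\eta,\theta,\beta>0$, batch size $b\in[n]$, probability $p\in(0,1]$, matrices $\mW_k$
\STATE {\bf Initialization:} $\bz^0=\bw^0\in(\R^d)^M$, $\by^0\in\cL^\perp$, $\bh^0=0$
\FOR{$k=0,1,2,\dots$}
\STATE With probability $p$ set $\bx^k=\bw^{k+1}=\frac12(\bz^k+\bw^k)$; otherwise set $\bx^k=\bz^k$, $\bw^{k+1}=\bw^k$\label{l:mid}
\STATE Draw independent estimators $\bG$ and $\bG'$ with snapshot $\bw^{k+1}$
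\STATE $\bu^k=\prox_{\eta\bg}\big(\bx^k-\eta(\bG(\bx^k)-\by^k)\big)$\label{l:u}
\STATE $\bv^k=\bu^k-\eta\big(\bG'(\bu^k)-\bG(\bx^k)\big)$\label{l:v}
\STATE $\bz^{k+1}=\bv^k-\mW_k\bv^k$\label{l:z}
\STATE $\by^{k+1}=\by^k-\mW_k(\bh^k+\theta\br^k)$, where $\br^k=\bu^k+\beta(\by^k-\F(\bw^{k+1}))$\label{l:y}
\STATE $\bh^{k+1}=0$ (fixed network), \quad $\bh^{k+1}=(\mI-\mW_k)(\bh^k+\theta\br^k)$ (time-varying network)\label{l:h}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} covers both kinds of network; Appendix~\ref{app:intuition} explains its design. The coin in line~\ref{l:mid} is common to all workers, as in \cite{KBS}. An iteration applies $\mW_k$ once, to a pair of vectors. It costs each worker $4b+pn$ evaluations on average, because $\F(\bw)$ is recomputed only when the snapshot moves.

In all the theorems below, with $\chi$ the characteristic number of the matrices $\mW_k$ in use, we take
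\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\min\Big\{\frac1{8\tau L},\frac{\sqrt p}{8\sigma},\frac p{16\mu},\frac1{16\chi\mu}\Big\},\qquad
\delta=\frac{\eta\mu}4,\qquad\beta=64\,\delta\tau^2\eta,\\
\tau=\sqrt\chi,\quad\theta=\frac1{3\eta}\quad\text{(fixed)},\qquad\qquad
\tau=\chi,\quad\theta=\frac1{24\chi^2\eta}\quad\text{(time-varying)}.
\end{gathered}
\end{equation}
The entry containing $\sigma$ is omitted if $\sigma=0$. We write $R^2=2\sq{\bz^0-\bz^*}+L^{-2}\sq{\by^0-\by^*}$ and assume $0<\varepsilon\le R^2/2$.

\subsection{Fixed networks}

\begin{theorem}[Upper bound -- fixed network]\label{th:fixed}
Under Assumptions~\ref{as:op} and \ref{as:fixed}, Algorithm~\ref{alg} with $\mW_k=\mW$ achieves $\E\sq{\bz^k-\bz^*}\le\varepsilon$ after
\[
\cO\Big(\Big[\frac1p+\chi+\frac1{\sqrt{pb}}\frac{\Lb}\mu+\sqrt\chi\,\frac L\mu\Big]\log\frac{R^2}\varepsilon\Big)\quad\text{iterations.}
\]
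\end{theorem}

The proof is in Appendix~\ref{app:upper}. Appendix~\ref{app:cheb} gives a polynomial $Q$ of degree $\lceil\sqrt\chi\rceil$ with $\frac13\mP\preceq Q(\mW)\preceq\mP$. Applying Theorem~\ref{th:fixed} to $Q(\mW)$, with $3$ in place of $\chi$, gives the next statement.

\begin{theorem}[Upper bound -- Chebyshev gossip]\label{th:cheb}
Under Assumptions~\ref{as:op} and \ref{as:fixed}, Algorithm~\ref{alg} with $\mW_k=Q(\mW)$ uses $\lceil\sqrt\chi\rceil$ rounds per iteration and achieves $\E\sq{\bz^k-\bz^*}\le\varepsilon$ after
\[
\cO\Big(\Big[\frac1p+\frac1{\sqrt{pb}}\frac{\Lb}\mu+\frac L\mu\Big]\log\frac{R^2}\varepsilon\Big)\quad\text{iterations.}
\]
\end{theorem}

In all our upper bounds, the proof gives $\sigma$ in place of $\Lb/\sqrt b$, so this term disappears when $b=n$. To obtain \eqref{eq:main}, choose
\begin{equation}\label{eq:batch}
b=\min\{n,\lceil A\rceil\},\qquad p=\frac bn,\qquad\text{where } A=\frac{n\mu+\sqrt n\,\Lb}L\ge1.
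\end{equation}
The quantity $\frac1p+\frac\sigma{\mu\sqrt p}$ equals $1$ if $b=n$, and equals $\frac{AL}{b\mu}\le\frac L\mu$ otherwise. So $\cO(\frac L\mu\log\frac{R^2}\varepsilon)$ iterations suffice. Each costs $5b\le10A$ evaluations on average, and $A\frac L\mu=n+\sqrt n\frac{\Lb}\mu$. This proves \eqref{eq:main} for fixed networks, with no additive terms.

\subsection{Time-varying networks}

\begin{theorem}[Upper bound -- time-varying network]\label{th:tv}
Let Assumptions~\ref{as:op} and \ref{as:tv} hold. Let $T\ge B$ be such that the matrices $\mW_T(t)$ satisfy \eqref{eq:contr} with a constant $\chi(T)$. Then Algorithm~\ref{alg} with $\mW_k=\mW_T(Tk)$ achieves $\E\sq{\bz^k-\bz^*}\le\varepsilon$ after
\[
\cO\Big(\Big[\frac1p+\frac1{\sqrt{pb}}\frac{\Lb}\mu+\chi(T)\,\frac L\mu\Big]\log\frac{R^2}\varepsilon\Big)\quad\text{iterations.}
\]
\end{theorem}

The proof is also in Appendix~\ref{app:upper}. For $T=B\lceil\chi\rceil$ we may take $\chi(T)=2$, because $(1-\chi^{-1})^{\lceil\chi\rceil}\le\frac12$. With \eqref{eq:batch} we again need $\cO(\frac L\mu\log\frac{R^2}\varepsilon)$ iterations, now of $T$ rounds each. This proves \eqref{eq:main} for time-varying networks. By Corollary~\ref{cor:lower}, the estimates \eqref{eq:main} are optimal in the same sense as in \cite{KBS}.

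\begin{thebibliography}{99}\small
\bibitem{AM} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. \emph{COLT}, 2022. arXiv:2102.08352.
\bibitem{LookaheadGAN} T.~Chavdarova, M.~Pagliardini, S.~U. Stich, F.~Fleuret, and M.~Jaggi. Taming GANs with Lookahead-Minmax. \emph{ICLR}, 2021.
\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{KBS} D.~Kovalev, A.~Beznosikov, A.~Sadiev, M.~Persiianov, P.~Richt\'arik, and A.~Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. \emph{NeurIPS}, 2022. arXiv:2202.02771.
\bibitem{KBGF} D.~Kovalev, E.~Borodich, A.~Gasnikov, and D.~Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.
\bibitem{ADOMplus} D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.
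\bibitem{LSVRG} D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. \emph{ALT}, 2020.
\bibitem{ADOM} D.~Kovalev, E.~Shulgin, P.~Richt\'arik, A.~Rogozin, and A.~Gasnikov. ADOM: Accelerated decentralized optimization method for time-varying networks. \emph{ICML}, 2021. arXiv:2102.09234.
\bibitem{LY} L.~Luo and H.~Ye. Decentralized stochastic variance reduced extragradient method. arXiv:2202.00509, 2022.
\bibitem{MT} Y.~Malitsky and M.~K. Tam. A first-order algorithm for decentralised min-max problems. arXiv:2308.11876, 2023.
\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Pichugin} A.~Pichugin, M.~Pechin, A.~Beznosikov, and A.~Gasnikov. Optimal analysis of method with batching for monotone stochastic finite-sum variational inequalities. arXiv:2401.07858, 2024.
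\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{EXTRA} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. \emph{SIAM J. Optim.}, 25(2):944--966, 2015.
\bibitem{SCJ} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.
\bibitem{Tseng} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38(2):431--446, 2000.
\bibitem{WE} J.~Wang and N.~Elia. Control approach to distributed optimization. \emph{Allerton Conference}, 2010.
\bibitem{ZHZ} J.~Zhang, M.~Hong, and S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Math. Program.}, 194:901--935, 2022.
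\bibitem{Lookahead} M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\part*{Supplementary Materials}

\section{Chebyshev acceleration}\label{app:cheb}

This is a variant of the construction in \cite{Scaman}. Let $C_T$ be the Chebyshev polynomial of degree $T=\lceil\sqrt\chi\rceil$, and put
\[
Q(\lambda)=\frac23\Big(1-\frac{C_T(1+\chi^{-1}-\lambda)}{C_T(1+\chi^{-1})}\Big).
\]
We have $|C_T|\le1$ on $[-1,1]$. On $[1,\infty)$ the polynomial is convex, with $C_T(1)=1$ and $C_T'(1)=T^2$, so $C_T(1+\chi^{-1})\ge2$. Thus $Q(0)=0$ and $Q([\chi^{-1},1])\subset[\frac13,1]$, which gives $\frac13\mP\preceq Q(\mW)\preceq\mP$. Applying $Q(\mW)$ takes $T$ rounds.

\section{Discussion and intuition of Algorithm \ref{alg}}\label{app:intuition}

\textbf{Variance reduction.} Lines~\ref{l:u}--\ref{l:v} are a Tseng step for the operator $\F+\partial\bg-\by$, with $\by$ frozen. Sampling adds an error of order $\eta^2\sigma^2\sq{\bx-\bw}$. Moving $\bz$ and $\bw$ to their midpoint decreases $\sq{\bz-\bz^*}+\sq{\bw-\bz^*}$ by exactly $\frac12\sq{\bz-\bw}$. Doing so with probability $p$ covers the error when $\eta\lesssim\sqrt p/\sigma$.

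\textbf{Communication.} The Tseng step leaves a coupling term $2\eta\ip{\by-\by^*}{\bu}$. The multiplier step cancels it, at the price of a quadratic error that depends only on the disagreement between workers. The gossip in line~\ref{l:z} produces a decrease of the same form, so the coupling needs no extrapolation. Over a time-varying network, error feedback makes $\by-\mP\bh$ move as if the gossip matrix were $\mP$. The error is then of order $\eta\theta\chi\sq{\mP\br}$, while gossip gains $\chi^{-1}\sq{\mP\bv}$. Taking $\eta\theta\sim\chi^{-2}$ balances the two, and this stepsize already gives the optimal rate.

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Take $M=3\ell$ workers. Let $V_1$ be the first $\ell$ of them and $V_0$ the last $\ell$; the others form the middle group. We say that the workers in $V_s$ \emph{own} the coordinates $j\in[d]$ with $j\equiv s\pmod2$. Put $a=\frac23(L-\mu)$ and $q=a/(a+3\mu)$. In this appendix $z_j$ is the $j$th coordinate of $z\in\R^d$, with the convention $z_0=1$, and $e_j$ is the $j$th basis vector. Set $F_{m,i}(z)=\mu z$ in the middle group, and
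\begin{equation}\label{eq:hard}
F_{m,i}(z)=\Big(\mu+\frac a2\Big)z-na\,\mathbf 1_{\{i=1\}}\sum_{j\equiv s\ (\mathrm{mod}\ 2)}z_{j-1}e_j\qquad(m\in V_s).
\end{equation}

\begin{lemma}\label{lem:hard}
With $g=0$, this problem satisfies Assumption~\ref{as:op} with $\Lb=\sqrt nL$, and $z_j^*=q^j$.
\end{lemma}

\begin{proof}
Only $m\in V_s$ needs checking. The linear part $H$ of the sum in \eqref{eq:hard} acts on disjoint pairs of coordinates, so $\|H\|\le1$ and $\ip{Hz}{z}\le\frac12\sq z$. The linear part of $F_m$ is $(\mu+\frac a2)I-aH$. Hence $F_m$ is $\mu$-strongly monotone and Lipschitz with constant $\mu+\frac32a=L$. By Minkowski's inequality, the average Lipschitz constant is at most $\mu+\frac a2+a\sqrt n\le\sqrt nL$. Finally, the $j$th coordinate of $F(z)$ is $\ell((3\mu+a)z_j-az_{j-1})$.
\end{proof}

Let $E_j=\mathrm{span}\{e_1,\dots,e_j\}$ and $E_0=\{0\}$. The \emph{progress} of a procedure is the least $j$ such that all memories lie in $E_j$. Denote its final value by $k$.

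\begin{lemma}\label{lem:progress}
{\rm(i)} If $\ell=1$, then $\E k\le N/n$. {\rm(ii)} If every chain of messages between $V_0$ and $V_1$ takes at least $\Delta$ rounds, then $k\le1+K/\Delta$.
\end{lemma}

\begin{proof}
The operator $F_{m,i}$ maps $E_{j-1}$ into $E_j$. It maps $E_{j-1}$ into itself unless $i=1$ and $m$ owns $j$. No worker owns two consecutive coordinates, so a local step raises the progress by at most one. Communication does not raise it.

(i) The progress rises only if the unique owner of the next coordinate draws the index $1$. Given the past, this has probability at most $b/n$ in a step of cost $b$. Sum over the steps.

(ii) When the progress becomes $j$, all workers that do not own $j$ still have their memories in $E_{j-1}$. Each stays there until it is reached by a chain of messages from an owner of $j$. This applies to the owners of $j+1$, so at least $\Delta$ rounds separate consecutive increases.
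\end{proof}

For each network model we need one network with $\ell=1$ and one that satisfies (ii). The gossip matrices are weighted Laplacians divided by their largest eigenvalue.

\subsection{Fixed network}

For $\ell=1$, take a triangle with edge weights $1,t,t$, where $t=2/(3\chi-1)$. The positive eigenvalues of its Laplacian are $2+t$ and $3t$, with ratio $\chi$. If $\chi<4$, then $\Delta<1$ and the triangle also satisfies (ii).

If $\chi\ge4$, take the path on $M=3\ell$ vertices with $\ell=\lfloor\sqrt\chi/2\rfloor$. Its positive eigenvalues are $4\sin^2\frac{\pi j}{2M}$, $1\le j<M$, so the ratio of the extreme ones is $\cot^2\frac\pi{2M}\le(6\ell/\pi)^2\le\chi$. As the weight of one edge decreases to zero, this ratio tends continuously to infinity. Some positive weight therefore makes it exactly $\chi$. The distance between $V_0$ and $V_1$ is $\ell+1\ge\Delta$.

\subsection{Time-varying network}

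Let $1\le\ell\le\chi/2$. In rounds divisible by $B$ use a star, whose center cycles through the middle group. In the other rounds use no links and $\mW(t)=0$. Then $\mW_B(t)$ is the normalized Laplacian of a star, with positive eigenvalues $1/M$ and $1$. Condition \eqref{eq:contr} holds because $(1-\frac1M)^2\le1-\frac5{3M}\le1-\frac1{2\ell}\le1-\frac1\chi$.

Suppose that only one outer group holds some information. The next $\ell$ stars have distinct centers. By induction, each of these centers is uninformed when its round begins, and is the only worker to become informed in that round. Reaching the other outer group therefore takes more than $B\ell$ rounds. So $\ell=1$ is admissible, and $\ell=\lfloor\chi/2\rfloor\ge\chi/4$ gives (ii).

\subsection{End of the proof}

Put $k_*=1+\min\{K/\Delta,N/n\}$. Use the network with $\ell=1$ if $N/n\le K/\Delta$, and the network satisfying (ii) otherwise. Then $\E k\le k_*$. Choose an even $d$ with $q^{2d}\le\frac12q^{2k_*}$. Since $\hat z\in E_k$,
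\[
\frac{\sq{\hat z-z^*}}{\sq{z^*}}\ge\frac{\sum_{j=k+1}^dq^{2j}}{\sum_{j=1}^dq^{2j}}=\frac{q^{2k}-q^{2d}}{1-q^{2d}}\ge q^{2k}-q^{2d}.
\]
By Jensen's inequality, the expectation of the left side is at least $\frac12q^{2k_*}$.

It remains to check the constants. With $\kappa=L/\mu\ge2$ we have $q^{-1}=1+\frac9{2(\kappa-1)}\le\frac{11}2$, so $\frac12q^2\ge\frac1{64}$. The inequality $\ln(1+t)\le t/\sqrt{1+t}$, valid for $t\ge0$, gives
\[
\ln q^{-2}\le\frac9{\sqrt{(\kappa-1)(\kappa+7/2)}}\le\frac9{\kappa+1/4}\le\frac{16}{1+3\kappa/2}\le\vartheta .
\]
This proves Theorem~\ref{th:lower}.\qed

\begin{remark}
Like the instance of \cite{KBS}, ours is a saddle point problem. Let $\Sigma$ reverse the order of the coordinates. As $d$ is even, $\Sigma H$ is symmetric, so $\Sigma F_{m,i}=\nabla f_{m,i}$ for a quadratic $f_{m,i}$. Writing $z=(x,y)$ along the $\pm1$ eigenspaces of $\Sigma$ gives $F_{m,i}=(\nabla_xf_{m,i},-\nabla_yf_{m,i})$.
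\end{remark}

\section{Proof of Theorems \ref{th:fixed} and \ref{th:tv}}\label{app:upper}

In the time-varying case we write $\chi$ for $\chi(T)$. The choice \eqref{eq:par} gives
\begin{equation}\label{eq:facts}
\eta^2L^2\le\frac1{64},\qquad\eta^2\sigma^2\le\frac p{64},\qquad
\delta\le\frac{\min\{p,\chi^{-1}\}}{64},\qquad\eta\beta L^2\le\delta,\qquad\frac{\beta\chi}{\tau^2}\le\eta .
\end{equation}
Line~\ref{l:y} keeps $\by^k$ in $\cL^\perp$, so $\ty^k=\by^k-\by^*\in\cL^\perp$. With $\mW^\dagger$ the pseudoinverse of $\mW$, the Lyapunov function is
\[
\Psi^k=\sq{\bz^k-\bz^*}+\sq{\bw^k-\bz^*}+S^k,\qquad
S^k=\frac\eta\theta\cdot\begin{cases}\ip{\mW^\dagger\ty^k}{\ty^k}&\text{(fixed)},\\[2pt]
\sq{\ty^k-\mP\bh^k}+\sq{\mP\bh^k}&\text{(time-varying)}.\end{cases}
\]
Fix an iteration $k$. We drop the superscript $k$ from $\bx,\bu,\bv,\by,\ty,\bh,\br$, write $\bw=\bw^{k+1}$, and put
\[
D=\sq{\bu-\bx}+p\sq{\bx-\bw}.
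\]
The first lemma does not involve the gossip matrices, and the second does not involve randomness.

\begin{lemma}[Local step]\label{lem:local}
We have $\E\sq{\bv-\bu}\le\frac1{16}\E D$ and
\[
\E\sq{\bv-\bz^*}\le\E\big[\sq{\bx-\bz^*}-\sq{\bu-\bx}+\sq{\bv-\bu}-8\delta\sq{\bu-\bz^*}+2\eta\ip\ty\bu\big].
\]
\end{lemma}

\begin{proof}
Given everything up to and including $\bu$, the mean of $\bG'(\bu)$ is $\F(\bu)$. So \eqref{eq:var} yields
\begin{align*}
\E\sq{\bG'(\bu)-\bG(\bx)}&=\E\sq{\bG'(\bu)-\F(\bu)}+\E\sq{\F(\bu)-\bG(\bx)}\\
&\le\E\big[\sigma^2\sq{\bu-\bw}+2L^2\sq{\bu-\bx}+2\sigma^2\sq{\bx-\bw}\big]\\
&\le\E\big[2(\sigma^2+L^2)\sq{\bu-\bx}+4\sigma^2\sq{\bx-\bw}\big].
\end{align*}
Multiplying by $\eta^2$ and using \eqref{eq:facts} proves the first claim.

By lines~\ref{l:u} and \ref{l:v}, $\bx-\bv=\eta(\bs+\bG'(\bu)-\by)$, where $\bs=\eta^{-1}(\bx-\bu)-\bG(\bx)+\by\in\partial\bg(\bu)$. Monotonicity of $\partial\bg$, strong monotonicity of $\F$ and \eqref{eq:opt} give $\ip{\bs+\F(\bu)-\by^*}{\bu-\bz^*}\ge\mu\sq{\bu-\bz^*}$. Since $\eta\mu=4\delta$ and $\ty\perp\bz^*$,
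\[
\E\ip{\bx-\bv}{\bu-\bz^*}\ge\E\big[4\delta\sq{\bu-\bz^*}-\eta\ip\ty\bu\big].
\]
The second claim now follows from the identity
\[
\sq{\bv-\bz^*}=\sq{\bx-\bz^*}-\sq{\bu-\bx}+\sq{\bv-\bu}-2\ip{\bx-\bv}{\bu-\bz^*}.\qedhere
\]
\end{proof}

\begin{lemma}[Communication step]\label{lem:comm}
For both kinds of network,
\[
\sq{\bz^{k+1}-\bz^*}+S^{k+1}\le\sq{\bv-\bz^*}+(1-\delta)S^k-2\eta\ip\ty\bu+\sq{\bv-\bu}+\delta\sq{\bw-\bz^*}.
\]
\end{lemma}

\begin{proof}
Measure disagreement by the seminorm given by $|\bz|^2=\ip{\mW\bz}\bz$ in the fixed case and $|\bz|^2=\chi^{-1}\sq{\mP\bz}$ in the time-varying case. It vanishes on $\cL$, and $|\bz|^2\le\chi\tau^{-2}\sq\bz\le\sq\bz$. We first show that
\begin{align}
\sq{\bz^{k+1}-\bz^*}&\le\sq{\bv-\bz^*}-|\bv|^2,\label{eq:gossip}\\
S^{k+1}&\le(1-\delta)S^k-2\eta\ip\ty\br+\eta\beta\sq\ty+\tfrac13|\br|^2.\label{eq:dual}
\end{align}
Note that $\bz^{k+1}-\bz^*=(\mI-\mW_k)(\bv-\bz^*)$.

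\textbf{Part 1: fixed network.} Inequality \eqref{eq:gossip} follows from $(\mI-\mW)^2\preceq\mI-\mW$. Expanding $S^{k+1}$ with $\ty^{k+1}=\ty-\theta\mW\br$ gives $S^{k+1}=S^k-2\eta\ip\ty\br+\eta\theta|\br|^2$. Here $\eta\theta=\frac13$ and $\delta S^k\le3\delta\chi\eta^2\sq\ty\le\eta\beta\sq\ty$, which proves \eqref{eq:dual}.

\textbf{Part 2: time-varying network.} The matrix $\mI-\mW_k$ is the identity on $\cL$ and maps $\cL^\perp$ into itself, so \eqref{eq:contr} gives \eqref{eq:gossip}. Put $\xi=\mP(\bh+\theta\br)$. Lines~\ref{l:y} and \ref{l:h} give
\[
\ty^{k+1}-\mP\bh^{k+1}=\ty-\xi,\qquad\sq{\mP\bh^{k+1}}=\sq{\xi-\mW_k\xi}\le(1-\chi^{-1})\sq\xi .
\]
Expanding the squares,
\[
\tfrac\theta\eta(S^{k+1}-S^k)\le-2\theta\ip\ty\br+(2-\chi^{-1})\sq\xi-2\sq{\mP\bh}.
\]
Let $t=\frac1{4\chi}$. By convexity, $\sq\xi\le\frac1{1-t}\sq{\mP\bh}+\frac{\theta^2}t\sq{\mP\br}$. Also $2-\chi^{-1}\le2(1-t)^2$. Therefore
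\[
\tfrac\theta\eta(S^{k+1}-S^k)\le-2\theta\ip\ty\br-\tfrac1{2\chi}\sq{\mP\bh}+8\chi^2\theta^2|\br|^2 .
\]
Add the inequality $\frac\theta\eta\delta S^k\le2\delta\sq\ty+3\delta\sq{\mP\bh}$. The terms in $\bh$ can be dropped, as $3\delta\le\frac1{2\chi}$. Multiplying by $\eta/\theta$ gives \eqref{eq:dual}, because $8\chi^2\eta\theta=\frac13$ and $2\delta\eta/\theta=48\delta\chi^2\eta^2\le\eta\beta$.

\textbf{Part 3: both networks.} Put $\be=\ty-(\F(\bw)-\F(\bz^*))$. By \eqref{eq:opt}, $\br$ differs from $\bu+\beta\be$ by an element of $\cL$. Using this and \eqref{eq:facts}, we obtain
\begin{align*}
-2\eta\ip\ty\br+\eta\beta\sq\ty&=-2\eta\ip\ty\bu+\eta\beta\sq{\ty-\be}-\eta\beta\sq\be\\
&\le-2\eta\ip\ty\bu+\delta\sq{\bw-\bz^*}-\eta\beta\sq\be,\\
\tfrac13|\br|^2\le|\bv|^2+|\bu-\bv|^2+\beta^2|\be|^2&\le|\bv|^2+\sq{\bv-\bu}+\eta\beta\sq\be .
\end{align*}
Substitute both bounds into \eqref{eq:dual} and add \eqref{eq:gossip}. The terms in $\be$ and the terms $|\bv|^2$ cancel.
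\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:fixed} and \ref{th:tv}]
Put $\Phi=\sq{\bx-\bz^*}+\sq{\bw-\bz^*}$. When we combine the two lemmas, the coupling terms $2\eta\ip\ty\bu$ cancel, leaving
\[
\E\Psi^{k+1}\le\E\big[\Phi+(1-\delta)S^k-\sq{\bu-\bx}+\tfrac18D-8\delta\sq{\bu-\bz^*}+\delta\sq{\bw-\bz^*}\big].
\]
Split $\bx-\bz^*$ into two summands through $\bu$, and $\bw-\bz^*$ into three through $\bx$ and $\bu$. Since $8\delta\le p/8$,
\[
\delta\Phi+\delta\sq{\bw-\bz^*}\le8\delta\big(\sq{\bu-\bz^*}+\sq{\bu-\bx}+\sq{\bx-\bw}\big)\le8\delta\sq{\bu-\bz^*}+\tfrac18D .
\]
Hence
\[
\E\Psi^{k+1}\le(1-\delta)\,\E[\Phi+S^k]-\tfrac34\E\sq{\bu-\bx}+\tfrac p4\E\sq{\bx-\bw}.
\]
By line~\ref{l:mid} and the parallelogram law,
\[
\E[\Phi+S^k]=\E\Psi^k-\tfrac p2\E\sq{\bz^k-\bw^k},\qquad\|\bx-\bw\|\le\|\bz^k-\bw^k\|.
\]
As $1-\delta\ge\frac12$, we conclude that
\begin{equation}\label{eq:final}
\E\Psi^{k+1}\le(1-\delta)\,\E\Psi^k-\tfrac34\E\sq{\bu-\bx}.
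\end{equation}
Finally, $S^0\le24\tau^2\eta^2\sq{\ty^0}\le L^{-2}\sq{\ty^0}$, so $\Psi^0\le R^2$. Thus
\[
\E\sq{\bz^k-\bz^*}\le(1-\delta)^kR^2,\qquad
\frac1\delta=\max\Big\{\frac{32\tau L}\mu,\ \frac{32\sigma}{\mu\sqrt p},\ \frac{64}p,\ 64\chi\Big\}.
\]
Since $\sigma\le\Lb/\sqrt b$, the case $\tau=\sqrt\chi$ gives Theorem~\ref{th:fixed}. In the case $\tau=\chi$, the last entry is at most twice the first, which gives Theorem~\ref{th:tv}.
\end{proof}

\begin{remark}
If an output in the domain of $\bg$ is wanted, use $\bu^k$. We have $\E\sq{\bx-\bz^*}\le\E\Psi^k$, and \eqref{eq:final} gives $\E\sq{\bu-\bx}\le\frac43\E\Psi^k$. Hence $\E\sq{\bu^k-\bz^*}\le5(1-\delta)^kR^2$.
\end{remark}

\end{document}
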